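\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\widehat{\mathbb{E}}_w}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\convp}{\xrightarrow{\Pr}}
\newcommand{\proofend}{\hfill$\Box$}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf An elementary proof of asymptotic normality for two-stage least squares with a right censored outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof that the Kaplan-Meier weighted two-stage least squares estimator of Beyhum (2021) is asymptotically normal. The product rule expresses the difference between a Kaplan-Meier weighted mean and the mean of its influence function as a single integral. This integral is a limit of sums of orthogonal terms, and consistency of the weights suffices to make it negligible. No result from survival analysis is taken for granted.
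\end{abstract}

\section{Introduction}
Two-stage least squares (2SLS) can be applied to a right censored outcome by running both stages with Kaplan-Meier weights. The main theorem of \citet[Theorem 4.2]{beyhum} states that the resulting estimator is asymptotically normal. There are two difficulties: the weights are dependent, and they must be controlled up to the end of the support, where few observations remain at risk. The original proof leaves both to the limit theorems of \citet{stute93,stute96}. These rest on reverse supermartingales, an expansion of the weights, projections of $U$-statistics and a separate analysis of the right tail (see also \citealp{stute95}).

This note proves the theorem from first principles, in three steps. First, the ratio $\rho$ of the estimated weights to the ideal ones tends to $1$ uniformly. Second, the linearization error equals $\int D\,d\rho$, where $D(t)$ is the error made in predicting an i.i.d.\ sum from the data seen by time $t$. Third, successive revisions of a prediction are orthogonal, so this integral is of order $\varepsilon\sqrt n$ when $|\rho-1|\le\varepsilon$. The argument needs no rate of convergence for the weights and no truncation of the support. It uses no $U$-statistics, Donsker classes, compensators or martingale limit theorems.

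Several other approaches to Kaplan-Meier weighted means are known. The closest to ours is that of \citet{akritas}, who treats the case without covariates by combining the counting process methods of \citet{gill} with the identities of \citet{ej}. After an integration by parts, our identity is a martingale representation of the same kind as theirs. The link between conditional expectations and counting process martingales goes back to \citet{rw} and \citet{ej}. What we add is to start from the conditional expectations of the influence function itself. The representation then takes a few lines, covariates cost nothing, and no limiting variance has to be computed. With covariates, \citet{rr} and \citet{bt} work with the counting process martingale of the censoring times, while \citet{overgaard} uses differentiability in $p$-variation for bounded outcomes at a fixed horizon. Exact identities involving influence functions or augmented weighted means also appear in \citet{vdl} and \citet{mao}, where they are combined with empirical process theory. Finally, the theorems of Stute and Akritas allow for ties and for shorter follow-up. We stay in the setting of \citet{beyhum}, which excludes both.

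\section{The model}
The outcome $T\in\R$, the regressors $X\in\R^K$ and the error $U$ satisfy
\begin{equation}
T=X^\top\beta_0+U,
\end{equation}
and $Z\in\R^L$ is a vector of instruments. Given a censoring time $C\in\R$, put $Y=\min(T,C)$ and $\delta=1_{\{T\le C\}}$. The data are $n$ independent copies of $(Y,\delta,X,Z)$. As in \citet{beyhum}, $Y$ has a continuous distribution throughout, so that almost surely there are no ties.

\begin{Assumption}\label{IV}
(i) $\E[\|Z\|^2+\|X\|^2+Y^2]<\infty$; (ii) $\E[ZU]=0$; (iii) $Q=\E[ZZ^\top]$ is positive definite; (iv) $B=\E[ZX^\top]$ has rank $K$.
\end{Assumption}

We write $G$ and $H$ for the distribution functions of $C$ and $Y$, and $H^0(t)=\Pr(Y\le t,\delta=0)$.

\section{Estimation procedure}
\subsection{Stute's estimator for moments}
Let $N(t)=\sum_{i=1}^n1_{\{Y_i>t\}}$. The Kaplan-Meier estimator $\widehat G$ of $G$ is given by
\begin{equation}\label{km}
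1-\widehat G(t)=\prod_{i:\,Y_i\le t}(1-a_i),\qquad a_i=\frac{1-\delta_i}{N(Y_i)+1}.
\end{equation}
Index the observations by $(1),\dots,(n)$ in increasing order of $Y$. The Kaplan-Meier weights are
\begin{equation}\label{weights}
w_{(i)}=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}}
=\frac{\delta_{(i)}}{n\,(1-\widehat G(Y_{(i)}-))}.
\end{equation}
The second form \citep{sd} follows from $\prod_{j<i}\frac{n-j}{n-j+1}=\frac{n-i+1}{n}$. Stute's estimator of $\E[\varphi]=\E[\varphi(X,Z,T)]$ is
\[
\Ew[\varphi]=\sum_{i=1}^n w_{(i)}\,\varphi(X_{(i)},Z_{(i)},Y_{(i)}).
\]

\subsection{The weighted 2SLS estimator}
Let $\widehat Q=\Ew[ZZ^\top]$ and $\widehat B=\Ew[ZX^\top]$. The weighted first stage has coefficient $\widehat Q^{-1}\widehat B$, and the weighted second stage gives
\begin{equation}
\widehat\beta=\widehat W\,\Ew[ZT],\qquad
\widehat W=(\widehat B^\top\widehat Q^{-1}\widehat B)^{-1}\widehat B^\top\widehat Q^{-1}.
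\end{equation}
If an inverse does not exist, $\widehat\beta$ is defined arbitrarily. Otherwise $\widehat W\widehat B$ is the identity matrix, and hence
\begin{equation}\label{error}
\widehat\beta-\beta_0=\widehat W\,\Ew[ZU].
\end{equation}

\section{Asymptotic properties}
\subsection{Consistency}
Let $\tau_T$ and $\tau_C$ be the right endpoints of the supports of $T$ and $C$.

\begin{Assumption}\label{cens}
(i) $C$ is independent of $(T,X,Z)$ or, more generally, $C$ is independent of $T$ and $\E[\delta\,|\,T,X,Z]=\E[\delta\,|\,T]$; (ii) $\tau_T<\tau_C$.
\end{Assumption}

Section \ref{printed} compares this with the wording in \citet{beyhum}. Put $\tau=\tau_T$ and $c=\Pr(C\ge\tau)>0$. Since $Y$ is continuous, $Y<\tau$ almost surely. Also, $G$ is continuous on $(-\infty,\tau)$, because $\Pr(C=t)\Pr(T>t)\le\Pr(Y=t)=0$. The values of $G$ on $[\tau,\infty)$ play no role, and we reset them to $G(\tau-)$. Thus $G$ is continuous and $1-G\ge c$.

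We record two consequences of Assumption \ref{cens}. First, $\E[\delta\,|\,T,X,Z]=1-G(T)$, so that for nonnegative or integrable $\varphi$,
\begin{equation}\label{ipcw}
\E\Big[\frac{\delta\,\varphi(X,Z,Y)}{1-G(Y)}\Big]=\E[\varphi].
\end{equation}
Second, $dH^0(t)=\Pr(T>t)\,dG(t)$ and $1-H(t)=\Pr(T>t)(1-G(t))$. The bounded continuous function $\Lambda=-\log(1-G)$ therefore satisfies
\begin{equation}\label{hazard}
d\Lambda=\frac{dG}{1-G}=\frac{dH^0}{1-H}\quad\text{on }(-\infty,\tau).
\end{equation}

The ratio of the estimated weights to the ideal ones is
\[
\rho(t)=\frac{1-G(t)}{1-\widehat G(t)}\in(0,\infty].
\]
The next lemma is the known uniform consistency of the Kaplan-Meier estimator \citep{wang}. It is proved in the Appendix, as are all the results below.

\begin{Lemma}\label{unif}
Under Assumption \ref{cens}, $\sup_{t\in\R}|\rho(t)-1|\convp0$.
\end{Lemma}

\begin{Theorem}\label{const}
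Let Assumptions \ref{IV} and \ref{cens} hold, and put $W=(B^\top Q^{-1}B)^{-1}B^\top Q^{-1}$. Then $\widehat W\convp W$ and $\widehat\beta\convp\beta_0$.
\end{Theorem}

\subsection{Asymptotic normality}
For a real function $\varphi$ with $\E[|\varphi|]<\infty$ and for $t<\tau$, let
\[
\gamma_1(t)=\frac{1}{1-H(t)}\,\E\Big[1_{\{Y>t\}}\frac{\delta\,\varphi(X,Z,Y)}{1-G(Y)}\Big],\qquad
\gamma_2(t)=\int_{-\infty}^t\frac{\gamma_1\,dH^0}{1-H}.
\]
Both functions are continuous, and bounded on $(-\infty,t]$ for every $t<\tau$. Stute's (uncentered) influence function of $\varphi$ is
\begin{equation}\label{psi}
\psi=\frac{\delta\,\varphi(X,Z,Y)}{1-G(Y)}+(1-\delta)\gamma_1(Y)-\gamma_2(Y).
\end{equation}
Let $\Psi\in\R^L$ collect the influence functions of $\varphi_\ell(x,z,t)=z_\ell(t-x^\top\beta_0)$, $\ell=1,\dots,L$. We write $\psi_i$ and $\Psi_i$ for the values at observation $i$. The main theorem is as follows.

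\begin{Theorem}\label{AN}
Let Assumptions \ref{IV} and \ref{cens} hold, and let $\Sigma_\Psi=\E[\Psi\Psi^\top]$ exist. Then
\[
\sqrt n\,(\widehat\beta-\beta_0)=\frac{1}{\sqrt n}\sum_{i=1}^nW\Psi_i+o_P(1)\xrightarrow{d}\mathcal N(0,W\Sigma_\Psi W^\top).
\]
\end{Theorem}

The proof rests on the following finite sample result.

\begin{Lemma}\label{key}
Let Assumption \ref{cens} hold and $\E[|\varphi|]<\infty$. Put $\mu=\gamma_1-\gamma_2$ on $(-\infty,\tau)$, $\mu=0$ elsewhere, and
\[
D(t)=\sum_{i=1}^n(\psi_i-\mu(t))\,1_{\{Y_i>t\}}.
\]
\begin{itemize}
\item[(i)] $\E[\psi]=\E[\varphi]$, and $\E[\psi\,|\,Y>t]=\mu(t)$ for all $t<\tau$.
\item[(ii)] On the event that $\rho$ is finite everywhere,
\begin{equation}\label{identity}
n\,\Ew[\varphi]=\sum_{i=1}^n\psi_i+\int D\,d\rho .
\end{equation}
\end{itemize}
\end{Lemma}

All integrals in this note are ordinary Lebesgue-Stieltjes integrals, computed for a given sample.

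\subsection{Comparison with the original statement}\label{printed}
Theorem \ref{AN} is Theorem 4.2 of \citet{beyhum}, without the tail condition imposed there (Assumption 4.2 of that paper). The wording differs in three further ways.

First, the introduction of that paper takes $C$ independent of all the other variables, but its Assumption 4.1 lists only $(T,X)$. The omission of $Z$ has to be repaired, since the theorem is false otherwise. Indeed, let $T$ and $C$ be independent and uniform on $(0,1)$ and $(0,2)$, and take $X=1$, $Z=C$, $\beta_0=1/2$. All the printed assumptions hold. However, $\E[\delta Z\,|\,T]=(1-G(T))(1+T/2)$, so \eqref{lln} below gives
\[
\widehat\beta\convp\frac{\E[T(1+T/2)]}{\E[1+T/2]}=\frac{8}{15}\neq\beta_0.
\]
The general form of Assumption \ref{cens}(i) is the hypothesis of the theorems of Stute that the original proof invokes.

Second, the existence of $\Sigma_\Psi$ is implicit in the original, whose conclusion has no meaning without it. We assume no further moment.

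Third, we have corrected evident misprints: the transposes in $W$, $Y$ in place of $T$ in $H^0$, the subscript of $\gamma_1$ in $\psi$, and the time argument of $\varphi$ in $\gamma_2$. The corrected quantities are the population versions of the estimators in Section 4.3 of that paper.

\section{Conclusion}
Under sufficient follow-up, the asymptotic normality of Kaplan-Meier weighted 2SLS follows from the product rule, the orthogonality of martingale increments and the classical limit theorems for i.i.d.\ variables. The form of $\varphi$ is never used. The same proof thus linearizes every Kaplan-Meier weighted mean whose influence function has a finite variance.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma \ref{unif}}
Let $\widehat\Lambda(t)=\sum_ia_i1_{\{Y_i\le t\}}$ and $b_i=(1-\delta_i)/(1-H(Y_i))$. By \eqref{hazard}, $\E[b_11_{\{Y_1\le t\}}]=\Lambda(t)$; in particular, $b_1$ is integrable.

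Given the first observation, $N(Y_1)$ is binomial with parameters $n-1$ and $p=1-H(Y_1)>0$. Hence $n/(N(Y_1)+1)$ tends to $1/p$ almost surely, and its conditional mean is $(1-(1-p)^n)/p\le1/p$. So $na_1\to b_1$ almost surely and $\E[na_1]\le\E[b_1]$. As in Scheff\'e's lemma, dominated convergence gives
\[
\E\Big|\widehat\Lambda(t)-\frac1n\sum_{i=1}^nb_i1_{\{Y_i\le t\}}\Big|\le\E|na_1-b_1|\le2\,\E[(b_1-na_1)^+]\to0 .
\]
By the law of large numbers, $\widehat\Lambda(t)\convp\Lambda(t)$ for every $t$. The convergence is uniform, because both functions are nondecreasing, vanish at $-\infty$ and are constant on $[\tau,\infty)$, and $\Lambda$ is continuous. In particular, the largest jump $\max_ia_i$ of $\widehat\Lambda$ tends to $0$ in probability. Comparing the two products factor by factor,
\[
\sup_t\big|1-\widehat G(t)-e^{-\widehat\Lambda(t)}\big|\le\sum_{i=1}^n|1-a_i-e^{-a_i}|\le\sum_{i=1}^na_i^2\le\widehat\Lambda(\tau)\max_ia_i\convp0 .
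\]
Since $e^{-\Lambda}=1-G\ge c>0$, the lemma follows.\proofend

\subsection*{Proof of Theorem \ref{const}}
Let $f_i=\delta_i\varphi(X_i,Z_i,Y_i)/(1-G(Y_i))$ be integrable. By \eqref{weights}, Lemma \ref{unif} and the law of large numbers applied to $f_i$ and $|f_i|$,
\begin{equation}\label{lln}
\Ew[\varphi]=\frac1n\sum_{i=1}^n\rho(Y_i-)f_i\convp\E[f_1].
\end{equation}
Of Assumption \ref{cens}(i), only the independence of $C$ and $T$ was needed for this. By \eqref{ipcw}, the limit equals $\E[\varphi]$ for every integrable $\varphi$.

Equation \eqref{ipcw} also gives $\E[T^2]\le\E[Y^2]/c$, so $ZZ^\top$, $ZX^\top$ and $ZU$ are integrable. Thus $\widehat Q\convp Q$, $\widehat B\convp B$ and $\Ew[ZU]\convp0$. As $Q$ and $B^\top Q^{-1}B$ are invertible, $\widehat W$ exists with probability tending to one and converges to $W$. We conclude by \eqref{error}.\proofend

\subsection*{Proof of Lemma \ref{key}}
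(i) We have $(1-H)\,d\gamma_2=\gamma_1\,dH^0$, and $\int|\gamma_1|\,dH^0\le\E[|\varphi|]\,\Lambda(\tau)<\infty$ by \eqref{ipcw} and \eqref{hazard}. By Fubini's theorem, the three terms of \eqref{psi} are therefore integrable and, for $t<\tau$,
\begin{align*}
\E[\psi1_{\{Y>t\}}]={}&(1-H(t))\gamma_1(t)+\int_t^\tau\gamma_1\,dH^0\\
&-(1-H(t))\gamma_2(t)-\int_t^\tau(1-H)\,d\gamma_2 .
\end{align*}
The two integrals cancel, so $\E[\psi\,|\,Y>t]=\mu(t)$. Letting $t\to-\infty$ and using \eqref{ipcw} gives $\E[\psi]=\E[\varphi]$.

\medskip\noindent
(ii) Let $g=1/(1-\widehat G)$, so that $\rho=(1-G)g$. By \eqref{km}, the jumps of the step function $g$ satisfy
\begin{equation}\label{jump}
N(Y_i)\,\big(g(Y_i)-g(Y_i-)\big)=(1-\delta_i)\,g(Y_i-).
\end{equation}
This is the rule of \citet{efron}: a censored observation shares its weight equally among the later ones (see also \citealp{sb}).

The integrals below are over $(-\infty,Y_{(n)})$, outside which $N$ and $D$ vanish. Multiply \eqref{psi} for observation $i$ by $\rho(Y_i-)$ and sum over $i$. We use \eqref{weights} for the first term, \eqref{jump} for the second, and $\rho(Y_i-)\gamma_2(Y_i)=\int1_{\{t<Y_i\}}\,d(\rho\gamma_2)(t)$ for the third. This gives
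\[
\sum_{i=1}^n\rho(Y_i-)\psi_i=n\,\Ew[\varphi]+\int N\gamma_1(1-G)\,dg-\int N\,d(\rho\gamma_2).
\]
The functions $G$ and $\gamma_2$ are continuous, and $d\gamma_2=\gamma_1\,dG/(1-G)$ by \eqref{hazard}. The product rule therefore reads
\[
(1-G)\,dg=d\rho+g\,dG,\qquad d(\rho\gamma_2)=\gamma_2\,d\rho+\gamma_1g\,dG .
\]
After substitution the terms in $dG$ cancel, leaving
\[
\sum_{i=1}^n\rho(Y_i-)\psi_i=n\,\Ew[\varphi]+\int N\mu\,d\rho .
\]
Since $\rho(Y_i-)=1+\int1_{\{t<Y_i\}}\,d\rho(t)$, this is \eqref{identity}.\proofend

\subsection*{Proof of Theorem \ref{AN}}
Fix $\ell$, take $\varphi=\varphi_\ell$ and let $S=\sum_i\psi_i$. Let $\Fs_t$ be the $\sigma$-field that records which observations have $Y_i\le t$, together with the values of those observations. It increases with $t$, and $\rho(t)$ is $\Fs_t$-measurable by \eqref{km}. By Lemma \ref{key}(i) and the independence of the observations, $\E[\psi_i\,|\,\Fs_t]=\psi_i1_{\{Y_i\le t\}}+\mu(t)1_{\{Y_i>t\}}$. Hence
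\begin{equation}\label{doob}
D(t)=S-\E[S\,|\,\Fs_t].
\end{equation}

Fix $\varepsilon>0$ and let $A=\max(-\varepsilon,\min(\varepsilon,\rho-1))$. The paths of $A$ are bounded, piecewise monotone and right continuous, and they vanish at $-\infty$. For an integer $m\ge1$, take the grid $t_k=\tau-m+k/m$, $0\le k\le m^2$. For $t\le\tau$, let $\lceil t\rceil$ be the smallest grid point that is at least $t$. As $D(\tau)=0$, telescoping gives
\[
J_m:=\sum_{k=0}^{m^2-1}A(t_k)\big(D(t_k)-D(t_{k+1})\big)=\int_{-\infty}^\tau D(\lceil t\rceil)\,dA(t).
\]
By \eqref{doob}, $D(t_k)-D(t_{k+1})$ is $\Fs_{t_{k+1}}$-measurable and has mean zero given $\Fs_{t_k}$. The terms of $J_m$ are thus orthogonal, and
\[
\E[J_m^2]\le\varepsilon^2\sum_k\E\big[(D(t_k)-D(t_{k+1}))^2\big]\le\varepsilon^2\operatorname{Var}(S)=\varepsilon^2n\operatorname{Var}(\psi).
\]
Each path of $D$ is bounded and right continuous, so $J_m\to\int D\,dA$ almost surely as $m\to\infty$. By Fatou's lemma, $\E[(\int D\,dA)^2]\le\varepsilon^2n\operatorname{Var}(\psi)$.

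When $\sup_t|\rho(t)-1|\le\varepsilon$, we have $A=\rho-1$ and \eqref{identity} applies. By Chebyshev's inequality, for every $x>0$,
\[
\Pr\big(|n\,\Ew[\varphi]-S|>x\sqrt n\big)\le\Pr\Big(\sup_t|\rho(t)-1|>\varepsilon\Big)+\frac{\varepsilon^2\operatorname{Var}(\psi)}{x^2}.
\]
Let $n\to\infty$, using Lemma \ref{unif}, and then let $\varepsilon\to0$. Doing so for each $\ell$ yields
\[
\sqrt n\,\Ew[ZU]=\frac1{\sqrt n}\sum_{i=1}^n\Psi_i+o_P(1).
\]
The $\Psi_i$ are i.i.d.\ with mean $\E[ZU]=0$, by Lemma \ref{key}(i), and with variance $\Sigma_\Psi$. The theorem now follows from the central limit theorem, \eqref{error}, $\widehat W\convp W$ and Slutsky's lemma.\proofend

\end{document}
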